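# THE BEST DIMENSION-FREE CONSTANT IN THE χ² BOUND FOR HOTELLING'S T² UNDER ORTHANT SYMMETRY

Claude

*Autonomous unpublished manuscript*

> Let $T^2$ be Hotelling's statistic of an orthant symmetric sample of size $n$ in $\mathbb R^d$, and let $R^2=T^2/(1+T^2)$. Pinelis proved that the tail of $nR^2$ is at most $2e^3/9=4.463\ldots$ times the tail of $\chi^2_d$. We show that the least factor valid for all $d$, all $n$ and all thresholds is $c_*=3.178\ldots$, the constant found by Bentkus and Dzindzalieta for $d=1$. For every $d\ge2$ the smaller factor $3.17$ suffices. The proof combines an inequality of Stein's type with a bound on the rate at which the normalized even moments of a Rademacher sum can decrease.

## 1. Introduction

Efron (1969) and Eaton and Efron (1970) studied Student's and Hotelling's tests assuming only that the law of the sample is invariant under sign changes of the observations. Put

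$$T^2=\overline XC^{-1}\overline X^T,\qquad R^2=\frac{T^2}{1+T^2},$$

where $\overline X$ and $C$ are the mean and the covariance matrix of a sample of size $n$ in $\mathbb R^d$. The main theorem of Pinelis (1994) says that, under this orthant symmetry condition,

$$\mathbf P(n^{1/2}R\ge u)\le c\,\mathbf P(\chi_d\ge u),\qquad u\ge0,\tag{1.1}$$

with $c=2e^3/9$. It is deduced from the inequality $\mathbf Ef(n^{1/2}R)\le\mathbf Ef(\chi_d)$ for even convex $f$ with convex $f''$. By proposition 4.8 of that paper, Markov's inequality with such functions cannot give a smaller $c$ in any dimension. (We use the numbering of its arXiv version.)

For $d=1$ the problem of the best constant is solved. Bobkov, Götze and Houdré (2001) found an inductive proof of (1.1), which Bentkus (2007) and Pinelis (2007) refined. Bentkus and Dzindzalieta (2015) then showed that the best constant is

$$c_*=\frac1{2\,\mathbf P(\chi_1\ge\sqrt2)}=3.178\ldots$$

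Also for $d=1$, Pinelis (2012) gave a bound asymptotically equivalent to the normal tail. Chasapis, Liu and Tkocz (2021) extended the underlying tail comparison to all nonnegative quadratic forms of rank two, with a larger constant. For $d\ge2$, we know of no constant below $2e^3/9$ that has been shown to work in (1.1) for all $u$.

Our main result is that, under orthant symmetry, (1.1) holds with $c=3.17$ for all $d\ge2$, all $n$ and all $u$. Consequently **$c_*$ is the best constant in (1.1) that does not depend on the dimension**, and it is attained only when $d=1$. We do not find the best constant for each separate $d\ge2$. For $d=2$ it lies between $2.845$ and $3.17$.

Section 2 recalls the reduction to quadratic forms in random signs.

Section 3 states the two inequalities on which the proof rests, and the tail bound obtained by combining them.

Section 4 gives estimates for the hazard rate of the $\chi^2$ distribution.

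Section 5 contains the main theorem and its consequence for critical values.

Section 6, the Appendix, contains the proofs for section 3.

## 2. The statistic and the symmetry condition

Let $X$ be the $n\times d$ matrix with rows $X_1,\dots,X_n$, and let $P$ be the orthoprojector of $\mathbb R^n$ onto the span of its columns. As in Eaton and Efron (1970) and Pinelis (1994, section 2), $R\geq 0$ is defined for any sample, degenerate or not, by $nR^2=\mathbf 1^TP\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$.

Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$ have independent coordinates with $\mathbf P(\epsilon_i=\pm1)=\frac12$, independent of $X$. The sample is *orthant symmetric* if it has the same law as $(\epsilon_1X_1,\dots,\epsilon_nX_n)$. This sign change replaces $P_{ij}$ by $\epsilon_iP_{ij}\epsilon_j$. So for such a sample

$$nR^2\overset D=\epsilon^TP\epsilon,\qquad\operatorname{rank}P\le d.\tag{2.1}$$

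## 3. Inequalities for projections of a random sign vector

In this section $P$ is a non-random orthoprojector of rank $d\ge2$, and $Z=(\epsilon^TP\epsilon)^{1/2}$. Choosing an orthonormal basis of the range of $P$, we can write

$$Z=|S|,\qquad S=\sum_i\epsilon_iv_i,\qquad v_i\in\mathbb R^d,\qquad\sum_iv_iv_i^T=I_d.$$

Let $p$ be the density of $\chi_d$. Put

$$\lambda(r)=-\frac{p'(r)}{p(r)}=r-\frac{d-1}r,\qquad\mathcal LG=G'-\lambda G=\frac{(pG)'}p .$$

If $G(0)=0$, we define $\mathcal LG(0)=dG'(0)$ by continuity.

**Proposition 3.1.** Let $G\in C^1[0,\infty)$ with $G(0)=0$, and let $G'$ be convex and non-decreasing. Then $\mathbf E\,\mathcal LG(Z)\ge0$.

This recasts the convexity property behind theorem 4.1 of Pinelis (1994) in the language of Stein's method. The proof uses the fact that the zero-bias transform of a random sign is uniform on $[-1,1]$; see Goldstein and Reinert (1997).

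Now put

$$M_j=\mathbf E\chi_d^{2j}=d(d+2)\cdots(d+2j-2),\qquad\mu_j=\mathbf EZ^{2j}/M_j.$$

For an integer $k\ge2$, call a pair of positive numbers $(\beta,\gamma)$ *$k$-admissible* if

$$(\beta+\gamma r)(1-r/2)^{k-1}\le1,\qquad0\le r\le1.$$

In particular, this forces $\beta\le1$.

**Proposition 3.2.** If $(\beta,\gamma)$ is $k$-admissible, then $\beta\mu_k+\gamma(\mu_k-\mu_{k+1})\le1$.

The proof writes the even moments as elementary symmetric functions, following Newman (1975) and Havrilla, Nayar and Tkocz (2021). The latter authors used this to reprove the log-concavity of the normalized moments of scalar sums, due to Nayar and Oleszkiewicz (2012). We need an inequality in the opposite direction.

To combine the two propositions, we use the following notation throughout:

$$a=\frac d2,\qquad x=\frac{u^2}2,\qquad\eta=x-a,$$

$$Q(x)=\mathbf P(\chi_d\ge u)=\frac1{\Gamma(a)}\int_x^\infty s^{a-1}e^{-s}ds,\qquad H=-\frac{xQ'(x)}{Q(x)}=\frac{x^ae^{-x}}{\Gamma(a)Q(x)}=\frac{u\,p(u)}{2Q(x)}.$$

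For $\eta>\frac12$ and given $k,\beta,\gamma$, put also

$$\delta=k-\eta,\qquad\rho=\frac{2\eta-1}{2\eta+1},\qquad b=(k+\eta)\rho^{2k},\qquad N=\beta x+(\beta+\gamma)(\delta+b).$$

**Proposition 3.3.** Let $\eta>\frac12$, $k\ge2$ and $c>0$, and let $(\beta,\gamma)$ be $k$-admissible. Suppose that

$$J:=\frac{Q(x)\,x^kN}{a(a+1)\cdots(a+k)}\ge\frac1c,\tag{3.1}$$

$$4H\le(c\beta-1)(2k+\eta),\tag{3.2}$$

$$\Big(1+\frac\beta\gamma\Big)\Big(1+\frac\delta x\Big)\ge\Big(1+\frac1k\Big)\Big(1+\frac1{k+\eta}\Big).\tag{3.3}$$

Then $\mathbf P(Z\ge u)\le c\,\mathbf P(\chi_d\ge u)$.

These conditions involve neither $n$ nor $P$. They can be met with $c=3.17$ whenever $u^2>d+1$, and the remaining thresholds are easy to treat. This gives the following.

**Theorem 3.4.** If $P$ is an orthoprojector of rank $d\ge2$, then

$$\mathbf P(\epsilon^TP\epsilon\ge u^2)\le3.17\,\mathbf P(\chi_d\ge u),\qquad u\ge0.$$

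Statements 3.1–3.4 are proved in the Appendix.

## 4. The hazard rate of the χ² distribution

Let $a\ge1$. Then the gamma density is log-concave, and hence so is $Q$. For $\eta\ge\frac12$, let $m$ be the positive root of

$$\tfrac32m^2+(\eta-\tfrac12)m=x.\tag{4.1}$$

This equation can be written as $(m-1)(\eta+\frac32m+1)=a-1$. Therefore

$$1\le m\le1+\frac{a-1}{\eta+5/2}.\tag{4.2}$$

**Proposition 4.1.** Let $a\ge1$. For all $x>0$, we have $H\ge\eta+1$ and $H(H-\eta)\le x$. If $\eta\ge\frac12$, then $H\le\eta+m$.

*Proof.* Integration by parts gives

$$h:=H-\eta=\int_0^\infty\frac{Q(x+s)}{Q(x)}\,ds.$$

Since $e^xQ(x)$ is non-decreasing, $h\ge1$. Since $Q$ is log-concave, $h$ is non-increasing. Differentiation in $x$ gives $xh'=h(h+\eta)-x$, and the first two assertions follow.

Put $y=x-\frac32h^2-(\eta-\frac12)h$. Then $xh'=-y-\frac12h(h-1)$, whence

$$xy'=(2h+\eta+\tfrac12)\,y-\tfrac12h(h-1)(\eta-\tfrac12).$$

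Suppose $y<0$ at a point where $\eta\ge\frac12$. Then $y$ stays negative from there on. As $\eta/x\to1$, $|y|$ grows exponentially. This is impossible, because $h$ is bounded there and so $y=O(x)$. Hence $y\ge0$, that is, $h\le m$. ∎

## 5. Inequalities for the distribution of T²

**Theorem 5.1.** Let $X_1,\dots,X_n$ be an orthant symmetric sample in $\mathbb R^d$. Then, for all $n\geq 1$, $d\ge1$ and $u\ge0$,

$$\mathbf P(n^{1/2}R\ge u)\le c_*\,\mathbf P(\chi_d\ge u).\tag{5.1}$$

No smaller constant is valid for all $d$. If $d\ge2$, then $c_*$ can be replaced by $3.17$.

*Proof.* Use (2.1) and condition on $X$.

Let $d\ge2$. If $P$ has rank $r<d$, replace it by $P\oplus I_{d-r}$ and add $d-r$ independent signs. This only increases the quadratic form. Now apply theorem 3.4.

For $d=1$, use theorem 1.1 of Bentkus and Dzindzalieta (2015). It states that if $\sum a_i^2\le1$ and $\xi$ is standard normal, then $\mathbf P(\sum a_i\epsilon_i\ge u)\le c_*\mathbf P(\xi\ge u)$ for all real $u$. Their extremal example, $d=1$, $n=2$, $X_i=\epsilon_i$, $u=\sqrt2$, gives equality in (5.1). ∎

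For $0<\alpha<1$, define $x_d(\alpha)$ by $\mathbf P(\chi_d\ge x_d(\alpha))=\alpha$.

**Corollary 5.2.** For $d\ge2$, the test that rejects orthant symmetry when $n^{1/2}R\ge x_d(\alpha/3.17)$ has level at most $\alpha$ for every $n$.

For $d=2$ and $\alpha=0.05$, this critical value is about $2.88$. The constant $2e^3/9$ gives about $3.00$, and the large-sample value is about $2.45$.

**Remark 5.3.** Take $d=2$, $n=3$ and $X_i=\epsilon_iw_i$, where $w_1,w_2,w_3$ are unit vectors with zero sum. Then $nR^2=3-(\epsilon_1+\epsilon_2+\epsilon_3)^2/3$ equals $8/3$ with probability $3/4$. So for $d=2$ the constant cannot be less than $\frac34e^{4/3}=2.845\ldots$

## 6. Appendix

### Proof of proposition 3.1

The even function $f(r)=\int_0^{|r|}G$ has the convex second derivative $G'(|r|)$. We use the implication (iii)$\Rightarrow$(v) of theorem 4.1 in Pinelis (1994): if $f$ is even with a finite convex second derivative, then so is $s\mapsto f((s^2+\kappa)^{1/2})$, for every $\kappa\ge0$.

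Thus the $C^2$ function $\psi(y)=f(|y|)$ has a convex second derivative along every line in $\mathbb R^d$. Put $\psi_i(s)=\psi(S-\epsilon_iv_i+sv_i)$; this function is independent of $\epsilon_i$. By the convexity of $\psi_i''$,

$$\mathbf E\,\epsilon_i\psi_i'(\epsilon_i)=\mathbf E\,\frac12\int_{-1}^1\psi_i''(s)\,ds\le\mathbf E\,\psi_i''(\epsilon_i).$$

Summing over $i$ gives $\mathbf E\langle S,\nabla\psi(S)\rangle\le\mathbf E\Delta\psi(S)$. Finally, $\Delta\psi(y)-\langle y,\nabla\psi(y)\rangle=\mathcal LG(|y|)$. ∎

### Proof of proposition 3.2

For a unit vector $\omega$, put $\mu_j(\omega)=\mathbf E\langle S,\omega\rangle^{2j}/(2j-1)!!$. The average of $\mu_j(\omega)$ over the unit sphere is $\mu_j$. The inequality is linear, so it suffices to prove it for each $\omega$. We write $\mu_j$ for $\mu_j(\omega)$ in this proof.

The product formula for $\cosh$ gives

$$\sum_{j\geq0}\frac{\mu_js^j}{j!}=\prod_i\cosh\big(\langle v_i,\omega\rangle\sqrt{2s}\big)=\prod_{l=1}^\infty(1+\alpha_ls),$$

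where $\alpha_l>0$ and $\sum\alpha_l=\mu_1=1$. So $\mu_j=j!\,e_j$, where $e_j$ is the $j$th elementary symmetric function of the $\alpha_l$. Upper indices will mark omitted variables. We have

$$e_j=e_1e_j=(j+1)e_{j+1}+\sum_l\alpha_l^2e_{j-1}^{(l)},\qquad je_j=\sum_l\alpha_le_{j-1}^{(l)}.$$

Hence $r_j:=1-\mu_{j+1}/\mu_j$ lies in $[0,1]$, and

$$\frac{r_j}j=\frac{\sum_l\alpha_l^2e_{j-1}^{(l)}}{\sum_l\alpha_le_{j-1}^{(l)}},\qquad j\ge1.$$

Substitute $e_j^{(i)}=e_j^{(il)}+\alpha_le_{j-1}^{(il)}$, with $e_{-1}=0$. We find that $r_j/j-r_{j+1}/(j+1)$ has the sign of

$$\sum_{i<l}\alpha_i\alpha_l(\alpha_i-\alpha_l)\big(e_{j-1}^{(i)}e_j^{(l)}-e_j^{(i)}e_{j-1}^{(l)}\big)=\sum_{i<l}\alpha_i\alpha_l(\alpha_i-\alpha_l)^2\Big[\big(e_{j-1}^{(il)}\big)^2-e_j^{(il)}e_{j-2}^{(il)}\Big].$$

This is nonnegative by Newton's inequalities. So $r_j\ge jr_k/k$ for $j\le k$. By the inequality of arithmetic and geometric means,

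$$\mu_k=\prod_{j=1}^{k-1}(1-r_j)\le\prod_{j=1}^{k-1}\Big(1-\frac{jr_k}k\Big)\le\Big(1-\frac{r_k}2\Big)^{k-1}.$$

Therefore $\beta\mu_k+\gamma(\mu_k-\mu_{k+1})=(\beta+\gamma r_k)\mu_k\le1$. ∎

The proof of proposition 3.3 needs a lemma.

**Lemma 6.1.** Let $j\ge2$ and $\eta>\frac12$. Put $\ell=\eta+\frac12$, so that $\rho=1-1/\ell$, and let $w(s)=(s^{2j+1})'''$. Define

$$A_j=\frac12\int_\rho^1(1-s)^2w(s)\,ds,\qquad B_j=\int_\rho^1\big[(1-s)-\ell(1-s)^2\big]w(s)\,ds.$$

Then

$$B_j=2(j-\eta)+2(j+\eta)\rho^{2j},\qquad B_j\ge(j+\eta/2)A_j.$$

*Proof.* The bracket in $B_j$ equals $\ell(1-s)(s-\rho)$. Two integrations by parts give

$$B_j=(2j+1)(1+\rho^{2j})-2\ell(1-\rho^{2j+1}),$$

which is the first formula.

Regard $A=A_j$ and $B=B_j$ as functions of $\eta$. Then

$$B'=-2A,\qquad A'=-\tfrac12\ell^{-4}w(\rho)<0,\qquad(\eta^2-\tfrac14)A''=(2j-4\eta)A'.$$

It follows that

$$D:=B-2(j-\eta)A=-(\eta^2-\tfrac14)A'>0,$$

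since both expressions have derivative $-2(j-\eta)A'$ and vanish as $\eta\to\infty$.

We must show that $D\ge zA$, where $z=\frac52\eta-j$. This is clear if $z\le0$. Where $z>0$,

$$\Big(\frac Dz-A\Big)'=-\frac{A'}{z^2}\Big[\frac58-\frac{\eta^2}4-(j-\eta)^2\Big]<0,$$

because $\eta^2/4+(j-\eta)^2\ge j^2/5\ge\frac45$. As $D/z-A\to0$ at infinity, the claim follows. ∎

### Proof of proposition 3.3

We may assume $cQ(x)\le1$. Put $g_j(r)=r^{2j+1}/M_{j+1}$, so that

$$\mathcal Lg_j(r)=\frac{r^{2j}}{M_j}-\frac{r^{2j+2}}{M_{j+1}}.$$

Let $c_k=\beta+\gamma$ and $c_j=\beta$ for $j>k$. Define

$$U=\sum_{j\ge k}c_jg_j,\qquad\Pi(r)=\mathcal LU(r)=\frac{r^{2k}}{M_{k+1}}\big[2(a+k)(\beta+\gamma)-\gamma r^2\big].$$

Proposition 3.2 says that $\mathbf E\,\Pi(Z)\le1$.

Put $t=\rho u=u-2/\lambda(u)$. This point plays the part of the cut point in the proof of proposition 4.9 of Pinelis (1994). Let $V=0$ on $[0,t]$, and

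$$V(r)=\frac12\int_t^r(r-s)^2U'''(s)\,ds,\qquad t\le r\le u.$$

On $[t,u]$ we have

$$\mathcal LV(r)=\int_t^r(r-s)\Big[1-\frac{\lambda(r)(r-s)}2\Big]U'''(s)\,ds\ge0,\tag{6.1}$$

because $\lambda$ is increasing. Put $K=\mathcal LV(u)>0$, and continue $V$ beyond $u$ as the solution of $\mathcal LV=K$. Then $V\in C^1[0,\infty)$. The function $F=\mathcal LV$ is nonnegative and equals $K$ on $[u,\infty)$.

Let $\theta=1/(cKQ(x))$ and $G=U-\theta V$. We shall show that proposition 3.1 applies to $G$. It then gives

$$\theta K\,\mathbf P(Z\ge u)\le\theta\,\mathbf EF(Z)\le\mathbf E\,\Pi(Z)\le1,$$

which is the assertion. Since $G(0)=G''(0)=0$, it suffices to show that $G''$ is non-decreasing.

*1) The interval $[0,u)$.* In the notation of lemma 6.1,

$$K=\sum_{j\ge k}c_jB_j\frac{u^{2j}}{M_{j+1}},\qquad V(u)=u\sum_{j\ge k}c_jA_j\frac{u^{2j}}{M_{j+1}}.\tag{6.2}$$

Also $\mathcal Lg_j(u)=2(j-\eta)u^{2j}/M_{j+1}$ and $a+k=x+\delta$. So the lemma gives

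$$K\ge\Pi(u)+\frac{2(\beta+\gamma)b\,u^{2k}}{M_{k+1}}=\frac{2Nu^{2k}}{M_{k+1}}=\frac J{Q(x)}.$$

By (3.1), $\theta\le1$. Thus $G'''=U'''\ge0$ on $(0,t)$, and $G'''=(1-\theta)U'''\ge0$ on $(t,u)$. Moreover, $G''$ is continuous at $t$.

*2) The point $u$.* Direct calculation gives

$$\Pi'(u)=\frac{4u^{2k-1}}{M_{k+1}}\big[k(x+\delta)(\beta+\gamma)-(k+1)\gamma x\big],$$

$$(\Pi''+\lambda\Pi')(u)=\frac{8u^{2k-2}}{M_{k+1}}\big[k(k+\eta)(x+\delta)(\beta+\gamma)-(k+1)(k+\eta+1)\gamma x\big].$$

Both are nonnegative by (3.3).

Since $V'=F+\lambda V$, the jump of $G''$ at $u$ equals $\theta F'(u-)$. By (6.1),

$$F'(u-)=\int_t^u\Big[1-\lambda(u)(u-s)-\tfrac12\lambda'(u)(u-s)^2\Big]U'''(s)\,ds.$$

The bracket is negative for $s<t$, and the same integral taken over $(0,u)$ equals $\Pi'(u)$. Hence $F'(u-)\ge\Pi'(u)\ge0$, and the jump is nonnegative.

Next, every smooth function $Y$ satisfies

$$Y'''=(\mathcal LY)''+\lambda(\mathcal LY)'+(\lambda''+\lambda\lambda')Y+(2\lambda'+\lambda^2)Y'.$$

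The coefficient of $Y'$ is positive. So is that of $Y$ at $u$, since

$$u^3(\lambda''+\lambda\lambda')(u)=(2\eta+1)(u^2+d-1)-2(d-1)>0.$$

By Taylor's formula, $U(u)\ge V(u)\ge0$ and $U'(u)\ge V'(u)\ge0$. So $G(u)\ge0$ and $G'(u)\ge0$. To the right of $u$ we have $\mathcal LG=\Pi-\theta K$. Taking $Y=G$, we obtain

$$G'''(u+)\ge0.\tag{6.3}$$

*3) The interval $(u,\infty)$.* Put $C_0=p(u)V(u)+KQ(x)$. By (6.2) and lemma 6.1, $V(u)\le uK/(k+\eta/2)$. So (3.2) gives

$$\theta C_0=\frac1c\Big(1+\frac{2HV(u)}{uK}\Big)\le\frac1c\Big(1+\frac{4H}{2k+\eta}\Big)\le\beta.$$

In particular, $C_0\le\beta cQ(x)K\le K$.

Consider the Mills ratio

$$\mathcal M(r)=\frac{\mathbf P(\chi_d\ge r)}{p(r)}=\int_0^\infty(1+s/r)^{d-1}e^{-rs-s^2/2}\,ds.$$

The integrand is completely monotone in $r$. Hence $-\mathcal M'''$ is positive and decreasing.

The function $W=\sum_{j\ge0}g_j$ satisfies $\mathcal LW=1$ and $W(0)=0$, so $W+\mathcal M=1/p$. Integrating $(pV)'=Kp$ from $u$ gives

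$$V=C_0/p-K\mathcal M=C_0W-(K-C_0)\mathcal M\quad\text{on }(u,\infty).$$

Therefore, on this interval,

$$G'''=\gamma g_k'''+(\beta-\theta C_0)\sum_{j\ge k}g_j'''-\theta C_0\sum_{j<k}g_j'''+\theta(K-C_0)\mathcal M'''.$$

After division by $r^{2k-2}$, each of the four terms, taken with its sign, is non-decreasing in $r$. With (6.3), this gives $G'''\ge0$ on $(u,\infty)$. ∎

Two more elementary lemmas are needed for theorem 3.4. Both use

$$\log y\ge\frac{2(y-1)}{y+1},\qquad y\ge1.\tag{6.4}$$

**Lemma 6.2.** Let $k\ge2$.

(a) A pair of positive numbers $(\beta,\gamma)$ is $k$-admissible if $\big(\frac{\beta+2\gamma}k\big)^k\le\big(\frac{2\gamma}{k-1}\big)^{k-1}$.

(b) The pairs $(0.74,\ 0.9k-0.74)$ and $(0.89,\ 0.75k-0.64)$ are $k$-admissible.

*Proof.* (a) Apply the inequality of arithmetic and geometric means to $\beta+\gamma r$ and $k-1$ copies of $\frac{2\gamma}{k-1}(1-r/2)$.

(b) Write $\gamma=\tau(k-1)+\sigma$, where $(\beta,\tau,\sigma)$ is $(0.74,0.9,0.16)$ or $(0.89,0.75,0.11)$. Put $z=2(k-1)r/(4-r)$. By (6.4), $(1-r/2)^{k-1}\le e^{-z}$. Also $0\le r\le2z$, so

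$$\beta+\gamma r=\beta+2\tau z+r(\sigma-\tau z/2)\le\max\big[\beta+2\tau z,\ \beta+2(\tau+\sigma)z-\tau z^2\big].$$

The first entry is at most $e^z$, because $\beta\le2\tau(1-\log2\tau)$; the right side is $0.7419\ldots$ or $0.8918\ldots$ The second entry is at most $1+z+z^2/2$, because $(2\tau+2\sigma-1)^2\le(4\tau+2)(1-\beta)$; this reads $1.2544\le1.456$ or $0.5184\le0.55$. ∎

**Lemma 6.3.** If $\eta>\frac12$ and $\delta\ge\frac32$, then $kb\ge0.27\eta^2-0.2\eta\delta$.

*Proof.* Put $w=\delta/\eta$. We may assume $w<1.35$, so that $\eta>1$. Then

$$\eta\log\frac1\rho=\sum_{j\ge0}\frac{(2\eta)^{-2j}}{2j+1}\le1+\frac1{9\eta^2}\le1+\frac{w^2}{20}.$$

Since $k=\eta(1+w)$,

$$kb\ge2e^{-2}\eta^2(1+w)\Big(1+\frac w2\Big)\exp\Big(-2w-\frac{w^2+w^3}{10}\Big).$$

As $2e^{-2}>0.27$, it suffices to prove

$$\log(1+w)+\log\Big(1+\frac w2\Big)-\log\Big(1-\frac w{1.35}\Big)\ge2w+\frac{w^2+w^3}{10}.$$

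By (6.4), this follows from

$$\frac1{2+w}+\frac1{2.7-w}+\frac1{4+w}\ge1+\frac{w+w^2}{20}.\tag{6.5}$$

The first two fractions add up to

$$\frac{4.7}{2.35^2-(w-0.35)^2}\ge0.85+0.15(w-0.35)^2.$$

The third is at least its tangent $0.24-0.04w$. So the left side of (6.5) exceeds the right side by at least $0.1w^2-0.195w+0.108$, which is positive. ∎

### Proof of theorem 3.4

Let $c=3.17$, so that $1/c<0.3155$. We consider three ranges.

**I. The range $\eta\le\frac12$.** Let $Y=\chi_d^2/2$. By Jensen's inequality, $\log Q(a)\ge\mathbf E\log Q(Y)=-1$. So $cQ(x)>1$ for $x\le a$.

For $0\le\eta\le\frac12$, proposition 4.1 gives

$$-\big(\log(xQ(x))\big)'=\frac{H-1}x\le\frac{H-1}{H(H-\eta)}\le\frac1{(1+\sqrt{1-\eta})^2},$$

where the last step maximizes over $H\ge1$. The last function is convex in $\eta$. Its integral over $[0,\frac12]$ is therefore at most $\frac14(0.25+0.35)=0.15$. Thus $xQ(x)/a\ge e^{-1.15}>0.316$. By Markov's inequality, $\mathbf P(Z\ge u)\le a/x\le cQ(x)$.

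**II. The range $\eta>\frac12$, $x\ge4$.** Put $y_\nu=\nu-\sqrt\nu$. Choose the integer $k\geq0$ so that $\nu=a+k$ satisfies $y_\nu\le x<y_{\nu+1}$. Since $y_{6.5}<4$ and $2\nu$ is an integer, $\nu\ge6$. Further, $\delta=\nu-x$ lies in $(\sqrt{\nu+1}-1,\sqrt\nu\,]$. Hence

$$\delta>\tfrac32,\qquad k\ge3,\qquad\delta(\delta-1)\le x\le\delta(\delta+1).\tag{6.6}$$

We claim that

$$\phi_\nu(x):=(\nu-x)\frac{x^\nu e^{-x}}{\Gamma(\nu+1)}\ge0.198.\tag{6.7}$$

The function $\phi_\nu$ is log-concave on $(0,\nu)$, so it suffices to check the ends of $[\max(4,y_\nu),\,y_{\nu+1}]$. We have $\phi_\nu(y_{\nu+1})=\phi_{\nu+1}(y_{\nu+1})$. By Stirling's inequality,

$$\phi_\nu(y_\nu)\ge\frac1{\sqrt{2\pi}}\exp\Big(\sqrt\nu+\nu\log(1-\nu^{-1/2})-\frac1{12\nu}\Big).$$

Expanding the logarithm shows that the right side increases in $\nu$. At $\nu=6.5$ it equals $0.19809\ldots$ The only endpoint not yet covered is $x=4$ for $\nu=6$, and $\phi_6(4)=0.208\ldots$ This proves (6.7).

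Now $J=\phi_\nu(x)N/(\delta H)$, and $H\le\eta+m$ by proposition 4.1. Since $0.198\cdot1.6>1/c$, condition (3.1) follows from

$$N\ge1.6\,\delta(\eta+m).\tag{6.8}$$

To verify (6.8) we use (4.1) and lemma 6.3 in the form

$$x=m^2+\eta m+\tfrac12m(m-1),\qquad k(\delta+b)\ge\delta^2+0.8\eta\delta+0.27\eta^2.\tag{6.9}$$

Note also that $k+\eta=\delta+2\eta\geq\delta+1$. By (6.6),

$$\frac\delta x\ge\frac1{\delta+1}\ge\frac1{k+\eta}.\tag{6.10}$$

So (3.3) holds whenever $\beta k\ge\gamma$.

*Case 1: $\delta\ge\frac32m$.* Take $\beta=0.74$ and $\beta+\gamma=0.9k$. This pair is admissible by lemma 6.2(b).

By (6.9) and $m\ge1$,

$$N-1.6\delta(\eta+m)\ge0.9\delta^2-(1.6m+0.88\eta)\delta+0.74m^2+0.74\eta m+0.243\eta^2.$$

The minimum of the right side over all real $\delta$ is

$$\frac{0.104m^2-0.152\eta m+0.1004\eta^2}{3.6}\ge0.$$

This proves (6.8).

Condition (3.2) holds because $c\beta-1>\frac43$ and

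$$4H\le4(\eta+m)\le\tfrac43(3\eta+2\delta)=\tfrac43(2k+\eta).$$

It remains to check (3.3). If $k\le4$, then $\beta k\ge\gamma$. Let $k\ge5$. From (6.6), (4.1) and $m\le\frac23\delta$,

$$\delta(\delta-1)\le\tfrac23\delta^2+\tfrac23(\eta-\tfrac12)\delta.$$

So $\delta\le2\eta+2$, that is, $\eta\ge(k-2)/3\ge1$. Hence $\delta/x\ge1/(\delta+1)\ge1/k$. Also $\beta(k+\eta)\ge0.74(4k-2)/3\ge\gamma$. These two inequalities give (3.3).

*Case 2: $\delta<\frac32m$.* Take $\beta=0.89$ and $\beta+\gamma=0.75k+0.25$, again admissible by lemma 6.2(b). Here $\beta k\ge\gamma$, so (3.3) holds.

Since $m\ge1$ and $\delta<\frac32m$,

$$0.445\,m(m-1)+0.25\delta\ge0.25\,m\delta,\qquad\delta-0.89m\le0.41\delta.$$

With (6.9), these give

$$N-1.6\delta(\eta+m)\ge\big(0.89m^2-1.35m\delta+0.54\delta^2\big)+\big(0.2025\eta^2-0.41\eta\delta+0.21\delta^2\big).$$

Both forms are positive definite, so (6.8) holds.

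Put $m_0=0.35\eta+0.9\delta$. Since $k\ge3$ and $\eta>\frac12$,

$$\tfrac32m_0^2+(\eta-\tfrac12)m_0\ge\delta(\delta+0.215k+1.63\eta-0.45)\ge\delta(\delta+1)\ge x.$$

So $m\le m_0$, and $4H\le4(\eta+m_0)=1.8(2k+\eta)$. As $c\beta-1>1.8$, (3.2) holds.

In both cases proposition 3.3 applies.

**III. The range $\eta>\frac12$, $x\le4$.** Here $d\le6$. We use the following pairs. Each is admissible by lemma 6.2(a) and satisfies $\beta k\ge\gamma$.

| $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\beta$ | 8/9 | 0.8 | 0.77 | 0.76 |
| $\gamma$ | 8/9 | 1.9 | 2.85 | 3.75 |
| $c\beta-1\ \ge$ | 1.817 | 1.536 | 1.440 | 1.409 |

For each $d$, the table below covers $[(d+1)/2,\,4]$ by intervals $[x_-,x_+]$ and assigns a value of $k$ to each. On every interval, the three conditions reduce to checks at the endpoints, as follows.

For (3.1), note that $b$ increases in $x$. Let $J_-(x)\le J$ be obtained by replacing $b$ with its value at $x_-$, which is $0$ if $\eta=\frac12$ there. Then $J_-$ is the product of $Q(x)$, $x^k$ and a positive affine function. It is therefore log-concave, and its minimum is at an endpoint.

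For (3.2), proposition 4.1 and (4.2) give

$$H\le\overline H:=\eta+1+\frac{a-1}{\eta+5/2}.$$

Here $4\overline H{}'>3>c\beta-1$. So it suffices that $\Lambda:=4\overline H/(2k+\eta)$ be at most $c\beta-1$ at $x_+$.

For (3.3), every row below satisfies $k^2-\eta^2\ge x$, that is, $\delta/x\ge1/(k+\eta)$. Indeed, $\eta\le1$ and $x\le2.5$ when $k=2$, and $\eta\le k-1$ when $k\ge3$. Together with $\beta k\ge\gamma$, this gives (3.3).

The values of $J_-$ are rounded down, and those of $\Lambda$ are rounded up.

| $d$ | $k$ | $x_-$ | $x_+$ | $J_-(x_-)$ | $J_-(x_+)$ | $\Lambda(x_+)$ |
|---|---|---|---|---|---|---|
| 2 | 2 | 1.5 | 2 | 0.334 | 0.320 | 1.600 |
| 2 | 3 | 2 | 2.5 | 0.316 | 0.324 | 1.334 |
| 2 | 3 | 2.5 | 2.75 | 0.333 | 0.319 | 1.420 |
| 2 | 4 | 2.75 | 3.25 | 0.318 | 0.325 | 1.269 |
| 2 | 4 | 3.25 | 3.5 | 0.340 | 0.329 | 1.334 |
| 2 | 5 | 3.5 | 4 | 0.319 | 0.329 | 1.231 |
| 3 | 2 | 2 | 2.5 | 0.354 | 0.327 | 1.715 |
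| 3 | 3 | 2.5 | 3 | 0.336 | 0.329 | 1.400 |
| 3 | 4 | 3 | 3.5 | 0.318 | 0.332 | 1.245 |
| 3 | 4 | 3.5 | 4 | 0.342 | 0.321 | 1.372 |
| 4 | 3 | 2.5 | 3.5 | 0.327 | 0.332 | 1.467 |
| 4 | 4 | 3.5 | 4 | 0.334 | 0.338 | 1.289 |
| 5 | 3 | 3 | 4 | 0.349 | 0.334 | 1.534 |
| 6 | 3 | 3.5 | 4 | 0.364 | 0.364 | 1.470 |

The entries use the following values of $Q$.

- For even $d$, $Q(x)=e^{-x}\sum_{0\le j<a}x^j/j!$.
- For $d=3$ and $x=2,\ 2.5,\ 3,\ 3.5,\ 4$, the values to six places are $0.261464$, $0.171797$, $0.111610$, $0.071898$, $0.046012$.
- For $d=5$ and $x=3,\ 4$, they are $0.306219$ and $0.156236$.

In every row, both values of $J_-$ exceed $1/c$, and $\Lambda(x_+)\le c\beta-1$. So proposition 3.3 applies in this range too, and the theorem is proved. ∎

## REFERENCES

Bentkus, V. (2007). On measure concentration for separately Lipschitz functions in product spaces. *Israel J. Math.* **158** 1–17.

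Bentkus, V. and Dzindzalieta, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* **21** 1231–1237.

Bobkov, S. G., Götze, F. and Houdré, C. (2001). On Gaussian and Bernoulli covariance representations. *Bernoulli* **7** 439–451.

Chasapis, G., Liu, R. and Tkocz, T. (2021). Rademacher–Gaussian tail comparison for complex coefficients and related problems. arXiv:2106.02421.

Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* **65** 702–711.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

Havrilla, A., Nayar, P. and Tkocz, T. (2021). Khinchin-type inequalities via Hadamard's factorisation. arXiv:2102.09500.

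Nayar, P. and Oleszkiewicz, K. (2012). Khinchine type inequalities with optimal constants via ultra log-concavity. *Positivity* **16** 359–371.

Newman, C. M. (1975). An extension of Khintchine's inequality. *Bull. Amer. Math. Soc.* **81** 913–915.

Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22** 357–368. arXiv:math/0701806.

Pinelis, I. (2007). Toward the best constant factor for the Rademacher–Gaussian tail comparison. *ESAIM Probab. Stat.* **11** 412–426.

Pinelis, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. *Electron. J. Probab.* **17**, no. 35, 1–22.
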